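# Sharp convergence limits of bounded Wegstein acceleration in sensitivity-based coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wegstein's method has been proposed for tuning the sensitivity-based coordination of distributed model predictive controllers. We analyze its bounded form, in which each variable receives a secant relaxation weight clipped to $[m,M]$, with $0<m\le 1<M$. For the customary choice $m=1$, the method converges on every maximum-norm contraction with gain $L<1/M$, in any dimension. For every $L>1/M$ it fails on some linear map. For $m=1$ and $L\le 1/(M+2)$, its worst-case convergence factor over nonlinear maps is exactly $\frac12\big(L+\sqrt{L^2+4(M-1)L}\big)$. For arbitrary $m$ the threshold is at least $1/(2M-1)$, and it tends to this value as $m\to0$. Finally, for $m=1$ and $M\ge6$, the method diverges on an open set of starting points and unconstrained strictly convex quadratic programs in five variables, although the untuned coordination has Euclidean gain below $2/M$.

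*Keywords:* Distributed model predictive control; Distributed optimization; Wegstein's method; Worst-case analysis

## 1. Introduction

Large process plants consist of interacting units, and calculations for such plants are often carried out unit by unit. The interactions are then resolved by a fixed-point iteration. This is how recycle streams are treated in flowsheet simulation, and how local controllers are coordinated in distributed model predictive control. Every iteration costs computing time and communication, so inexpensive acceleration schemes are attractive.

Scheu and Marquardt [1] coordinate predictive controllers by exchanging first-order sensitivities. Their convergence condition requires a gain $L$ of the iteration to be below one. They propose Wegstein's method [2,3] to improve the rate and to enlarge the class of admissible problems, and they leave its adaptive use as an open question. Pierer von Esch et al. extend the coordination to nonconvex programs [4]. They also show that proximal terms and a constant damping factor cannot always enforce convergence, and they change the update instead [5].

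Wegstein's method suits a distributed implementation because each variable is extrapolated from its own history. Flowsheet simulators commonly use it with the acceleration parameter restricted to $[-5,0]$, which corresponds to relaxation weights in $[1,6]$ [6]. Its neglect of interactions has long been recognized, and alternatives such as the dominant eigenvalue method of Orbach and Crowe [7] are available. We are not aware of a result stating how much interaction the bounded method tolerates.

More is known about related schemes. Toth and Kelley [8] prove local convergence of Anderson acceleration for smooth contractions when its coefficients stay bounded. The closest result to ours is due to Quartz et al. [9], who find a sharp Lipschitz threshold for Anderson acceleration of depth one by means of a scalar cycle. That method uses one coefficient for all variables. The accuracy of a diagonal secant estimate under a coupling bound is studied in [10]. For separate weights in $[m,M]$, the triangle inequality gives convergence if $L<2/M-1$. This condition is empty for $M\ge2$.

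In this paper, we determine the admissible gain of the bounded method. In the maximum norm it is of order $1/M$ for every lower bound $m$, and we find it exactly for $m=1$ and for $m\to0$. For $m=1$ and small gains we also find the exact worst-case rate. In the worst case, the method thus reduces both the range of admissible gains and the speed of convergence.

Section 2 defines the method. Section 3 gives sufficient conditions and matching lower bounds. Section 4 shows that failure occurs within the quadratic programs of [1], and Section 5 evaluates the results for the customary bounds. Conclusions follow in Section 6. The longer proofs are in the appendices.

## 2. Problem formulation

The optimal control problem of [1] is transcribed into the quadratic program (QP)

$$\min_p\ \Phi(p)=\sum_{i=1}^N\Phi_i(p)\quad\text{s.t.}\quad c_i(p)\ge0,\quad i=1,\dots,N. \tag{1}$$

Each $\Phi_i$ has a positive definite Hessian $A^i$, and each $c_i$ is affine. Controller $i$ minimizes over its own parameters $p_i$, subject to $c_i\ge 0$. Its objective consists of $\Phi_i$, the linearization of $\sum_{j\ne i}(\Phi_j-\lambda_j^Tc_j)$, and a proximal term with weight $\Omega^i$.

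For fixed weights $\Omega_0$, one round of local solutions defines a map $g$ on the exchanged variables. Without constraints,

$$g(p)=p-(A_{\rm diag}+\Omega_0)^{-1}\nabla\Phi(p),\qquad A_{\rm diag}=\operatorname{diag}(A^1_{11},\dots,A^N_{NN}). \tag{2}$$

The *gain* of a map is its Lipschitz constant in a stated norm. For (2), it is the number $L$ in condition (9) of [1].

Let $g$ now be any contraction of a finite-dimensional real space, with fixed point $x^*$. Fix bounds $0<m\le1<M$.

**Algorithm 1.**

1. Choose $x^0$ and weights $w_i^0\in[m,M]$. Set $y^0=g(x^0)$ and $k=0$.
2. Compute
$$r^k=y^k-x^k,\qquad d_i^k=w_i^kr_i^k,\qquad x^{k+1}=x^k+d^k. \tag{3}$$
3. Evaluate $y^{k+1}=g(x^{k+1})$ and $e^k=y^{k+1}-y^k$.
4. Set
$$\tilde w_i^{k+1}=\frac{d_i^k}{d_i^k-e_i^k},\qquad w_i^{k+1}=\min\{M,\max\{m,\tilde w_i^{k+1}\}\}, \tag{4}$$
where $\tilde w_i^{k+1}=1$ if the denominator vanishes.
5. Increase $k$ and return to step 2.

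Wegstein's acceleration parameter is $1-w$. The usual choice $w^0_i=1$ for all $i$ is called a *cold start*. For (2) with scalar $p_i$, Algorithm 1 is an adaptive choice of the proximal weights:

$$A^i_{ii}+\Omega^i=(A^i_{ii}+\Omega^i_0)/w_i. \tag{5}$$

Consider all cold-started runs, in all dimensions, for all maps with maximum-norm gain at most $L$. The *threshold* $L^*(m,M)$ is the supremum of those $L<1$ for which all these runs converge. For $m=1$, the *worst-case factor* $\gamma^*(L,M)$ is the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over these runs. The algorithm commutes with a rescaling of the variables, so weighted maximum norms give the same quantities.

## 3. Convergence analysis

We omit the component index when a single variable is considered. With $\beta^k=1-1/w^k$, Eq. (3) gives

$$r^{k+1}=e^k-\beta^kd^k,\qquad x^{k+1}=y^k+\beta^kd^k. \tag{6}$$

### 3.1. Sufficient conditions

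A large weight arises only if the last step was comparable to the last change of $g$. This limits the damage that the weight can do.

**Lemma 2.** *Each component of a run has the following properties.*

*(a) If $r^{k-1}r^k<0$, then $x^{k+1}$ lies between $y^{k-1}$ and $y^k$.*

*(b) If $m=1$, then for all $k\ge1$*

$$\beta^k|d^k|\le(M-1)|e^{k-1}|, \tag{7}$$

$$|d^{k+1}|\le\max\{M|e^k|,\ |e^k|+(M-1)|e^{k-1}|\}. \tag{8}$$

**Proof.** (a) Choose $t\in(0,1)$ with $tr^{k-1}+(1-t)r^k=0$. Since $d^{k-1}-e^{k-1}=r^{k-1}-r^k$,

$$x^k+\tilde w^kr^k=tx^{k-1}+(1-t)x^k=ty^{k-1}+(1-t)y^k.$$

The weight $w^k$ lies between $\tilde w^k$ and $1$. Hence $x^{k+1}$ lies between this point and $y^k$.

(b) It suffices to show, for $k\ge0$, that

$$\beta^{k+1}|d^{k+1}|\le(M-1)|e^k|,\qquad |d^{k+1}|\le\max\{M|e^k|,\ |e^k|+\beta^k|d^k|\}.$$

Note that $0\le\beta^k\le1-1/M$. If $w^{k+1}=1$, both claims follow from (6). Otherwise the slope $s=e^k/d^k$ lies in $(0,1)$, and

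$$d^{k+1}=w^{k+1}(s-\beta^k)d^k,\qquad w^{k+1}\le\frac1{1-s},\qquad\beta^{k+1}\le s.$$

If $s\ge\beta^k$, then $|d^{k+1}|\le M|e^k|$, which gives both claims. If $s<\beta^k$, then

$$|d^{k+1}|\le\frac{\beta^k-s}{1-s}|d^k|\le\beta^k|d^k|,$$

and $\beta^{k+1}|d^{k+1}|\le\beta^k|e^k|\le(M-1)|e^k|$. □

Let $\gamma(L)$ be the positive root of

$$\gamma^2=L\gamma+(M-1)L. \tag{9}$$

**Theorem 3.** *Algorithm 1 converges geometrically to $x^*$, for every starting point and all initial weights, in each of the following cases.*

*(a) The maximum-norm gain satisfies $L<1/(2M-1)$.*

*(b) $m=1$ and the maximum-norm gain satisfies $L<1/M$. The error is then $O(\gamma(L)^k)$.*

*(c) $m=1$ and, for some $1\le\nu<\infty$, the $\ell_\nu$ gain satisfies $L<M^{-1}(2-1/M)^{-1/\nu}$.*

**Proof.** (a) Translate so that $x^*=0$, and set

$$\theta=\sqrt{(2M-1)L},\qquad\rho=\max\{\sqrt\theta,\ 1-m+m\theta\}<1,\qquad b_k=\rho^k\|x^0\|_\infty.$$

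We prove two claims by induction: $\|y^k\|_\infty\le\theta b_k$, and each component satisfies $|x^k|\le b_k$ or $r^{k-1}r^k<0$. Both hold for $k=0$.

For a component with $r^{k-1}r^k<0$, Lemma 2(a) gives $|x^{k+1}|\le\theta b_{k-1}\le b_{k+1}$. Every other component has $|x^k|\le b_k$, so

$$|x^{k+1}|\le(|1-w^k|+w^k)b_k\le(2M-1)b_k.$$

Thus $\|x^{k+1}\|_\infty\le(2M-1)b_k$ and $\|y^{k+1}\|_\infty\le\theta^2b_k\le\theta b_{k+1}$.

Suppose that a component has $x^{k+1}>b_{k+1}$. Then $r^{k+1}<0$ and $|x^k|\le b_k$. Moreover $r^k>0$, because otherwise

$$x^{k+1}\le(1-m)x^k+my^k\le b_{k+1}.$$

The case $x^{k+1}<-b_{k+1}$ is symmetric. This completes the induction, and $x^k\to0$ geometrically.

(b) Put $\delta_k=\|d^k\|_\infty$. By (8),

$$\delta_{k+1}\le\max\{ML\delta_k,\ L\delta_k+(M-1)L\delta_{k-1}\}.$$

For $ML<1$, Eq. (9) gives $ML\le\gamma(L)<1$. Hence $\delta_k=O(\gamma(L)^k)$ by induction. The iterates converge at this rate, and the limit is $x^*$ because $|r^k|\le|d^k|$.

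(c) By (8) and convexity,

$$|d^{k+1}|^\nu\le M^{\nu-1}\big(M|e^k|^\nu+(M-1)|e^{k-1}|^\nu\big).$$

Sum over the components and use $\|e^k\|_\nu\le L\|d^k\|_\nu$. The resulting recursion for $\|d^k\|_\nu^\nu$ has nonnegative coefficients with sum $L^\nu M^{\nu-1}(2M-1)<1$. The conclusion follows as in (b). □

### 3.2. Lower bounds

A *scalar run* consists of real sequences $x^k,y^k,w^k$ that obey (3) and (4), with the values $y^k$ prescribed freely. It is *at rest* when $r^k=0$, in which case $w^k$ has no effect. A common translation or nonzero scaling of $x$ and $y$ preserves scalar runs.

Our examples stack time-shifted scalar runs, so that some variable is overshooting at every iteration and drives the others. This is in the spirit of converse small-gain arguments [11]. Constructing the iterates first and the problem afterwards is familiar from performance estimation [12].

**Lemma 4.** *(a) Suppose that finitely many scalar runs, stacked into vectors, satisfy $\|y^k-y^l\|_\infty\le L\|x^k-x^l\|_\infty$ for all $k,l$. Then they form a run of Algorithm 1 for a map with maximum-norm gain at most $L$.*

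*(b) Every run can be reached in one step from a cold start by adding one variable. This preserves linearity and increases all $\ell_\nu$ gains by an arbitrarily small amount.*

**Proof.** (a) Use McShane's extension [13], $g_i(x)=\inf_k\big(y_i^k+L\|x-x^k\|_\infty\big)$.

(b) Number the given run from $k=1$. Set $d_i^0=r_i^1/\beta_i^1$ if $w_i^1\ne1$, and $d_i^0=r_i^1$ otherwise. (For $m=1$, the choice $d_i^0=-r_i^1$ also works in the second case and avoids a vanishing denominator.) Put $x^0=x^1-d^0$ and $f=x^1-g(x^0)$, and define

$$\hat g(x,\xi)=(g(x)+\eta\xi f,\ 0).$$

A cold start at $(x^0,1/\eta)$ leads to $(x^1,0)$ with $e_i^0=r_i^1$. By (4), the weight $w_i^1$ is reproduced whenever $r_i^1\ne0$. The added variable remains zero. The gains increase by at most $\eta\|f\|_1$. □

**Theorem 5.** *Let $M>1$.*

*(a) $L^*(1,M)=1/M$. More precisely, for $m=1$ and every $L\in(1/M,1)$ there is a linear map, with gain at most $L$ in every $\ell_\nu$ norm, $1\le\nu\le\infty$, for which a cold-started run enters a nonconstant cycle.*

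*(b) For every $m\in(0,1]$,*

$$\frac1{2M-1}\le L^*(m,M)\le\frac{1+m}{M+m}.$$

*(c) $L^*(m,M)\to1/(2M-1)$ as $m\to0$.*

The proof is given in Appendix A. Parts (a) and (c) show that permitting strong damping lowers the threshold. A strongly damped variable can accumulate a residual over many iterations, and the weight $M$ is then applied to all of it.

Below the threshold, the rate in Theorem 3(b) is also sharp over most of the range.

**Theorem 6.** *For $m=1$, $M>1$ and $0<L\le1/(M+2)$,*

$$\gamma^*(L,M)=\frac{L+\sqrt{L^2+4(M-1)L}}2.$$

The proof is given in Appendix B. For weak coupling, the guaranteed factor $L$ of the plain iteration deteriorates to about $\sqrt{(M-1)L}$.

## 4. Sensitivity-based coordination of quadratic programs

The lower bounds above range over general maps. We now give examples within the class (1).

### 4.1. Coupled constraints

Take the matrix $G$ and the cold-started run of Theorem 5(a). Replace $G$ by $\begin{bmatrix}0&G\\G&0\end{bmatrix}$ and duplicate the run, so that the diagonal vanishes. Change the signs of variables so that $r^0\le0$. Neither operation changes the gains.

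For $N$ scalar subsystems and a vector $\bar\lambda>0$, define

$$\Phi_i(p)=\frac1N\Big(\frac12\|p\|_2^2+p^T(I-G)^T\bar\lambda\Big),\qquad c_i(p)=p_i-(Gp)_i.$$

Assumptions 3 and 4 of [1] hold, and the starting point is feasible. Without proximal terms, the local optimality conditions are solved by

$$p^+=Gp,\qquad\lambda^+=\bar\lambda+G^T(\lambda-\bar\lambda)+\frac1NGp+\frac{N-1}Np,$$

provided that $\lambda^+\ge0$.

Apply Algorithm 1 to the parameters, and pass on the multipliers without relaxation, starting from $\bar\lambda$. The parameter cycle is bounded and $\|G^T\|_\infty<1$. Hence $\lambda^k-\bar\lambda$ has a bound independent of $\bar\lambda$. If all entries of $\bar\lambda$ are large, the multipliers stay positive and the coordination follows the cycle of Theorem 5(a).

### 4.2. Unconstrained problems

That example uses many subsystems and a particular starting point. At a gain larger by a factor of at most two, five unconstrained subsystems suffice, and the failure survives perturbations.

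**Theorem 7.** *Let $m=1$ and $M\ge6$. Among all pairs of a symmetric $5\times5$ matrix $G$ and a starting point, there is a nonempty open set on which $\|G\|_2<2/M$, $\|G\|_\infty<1$, and the cold-started run for $g(x)=Gx$ diverges geometrically.*

The proof is given in Appendix C.

These maps have the form (2), with $\Phi(p)=\frac12p^T(I-G)p$ and $A_{\rm diag}+\Omega_0=I$. The cost can be split so that all weights in (5) are positive, as [1] requires. Indeed, $I-G$ is strictly diagonally dominant, so it is a sum of positive semidefinite matrices supported on at most two indices each. Assign each term to a subsystem outside its support, and take a convex combination with a small share of the equal split $\Phi/5$. This gives $A^i\succ0$ and $A^i_{ii}<1/M$.

Condition (9) of [1] thus holds for the initial weights $\Omega_0$, and the divergence is caused by their adaptation. By Theorem 3(c), the bound $2/M$ cannot be improved by more than a factor of $2\sqrt2$.

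## 5. Case study: the customary bounds

For $M=6$, the results read as follows.

| Class of maps and norm | Lower bound $m$ | Convergence guaranteed for | Failure possible for |
|---|---|---|---|
| General, maximum norm | $1$ | $L<1/6$ | $L>1/6$ |
| General, maximum norm | sufficiently small, depending on $L$ | $L<1/11$ | $L>1/11$ |
| General, Euclidean norm | $1$ | $L<1/\sqrt{66}\approx0.123$ | $L>1/6$ |
| Symmetric linear, Euclidean norm | $1$ | $L<1/\sqrt{66}$ | $L\ge1/3$ |

For the unconstrained alkylation problem, [1] reports $L=0.12$ without specifying the norm. In either the maximum or the Euclidean norm, this value is covered by Theorem 3 for $m=1$.

By Theorem 6, however, the worst-case factor at maximum-norm gain $0.12$ is about $0.837$. This corresponds to about twelve times as many iterations per digit as the guarantee for the plain iteration. The figure concerns the class of maps with that gain and makes no prediction for the particular plant.

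## 6. Conclusions

Bounded Wegstein acceleration has a convergence guarantee that is independent of the number of subsystems. For $m=1$ its maximum-norm threshold is exactly $1/M$, and permitting arbitrarily strong damping reduces it to $1/(2M-1)$. If only a maximum-norm gain $L$ is known, $M<1/L$ is therefore the safe design rule for $m=1$, and no bound $M>1/L$ is safe for all maps.

Several exact values remain open: the threshold for fixed $0<m<1$, the Euclidean thresholds, and the worst-case factor for $1/(M+2)<L\le1/M$. The results concern the coordination on one horizon. Closed-loop behavior with a truncated iteration is not addressed.

## Appendix A. Proof of Theorem 5

The lower bounds on $L^*$ follow from Theorem 3. By Lemma 4(b), the counterexamples may use arbitrary initial weights.

*Part (a).* Choose $\theta$ with $\max\{1,M-1\}<\theta<M$. Let $n$ be even and $P=2n+1$. Identify $\mathbb R^P$, indexed from $0$, with the sequences satisfying $a_{j+P}=-a_j$. The shift $(Sa)_j=a_{j+1}$ is an isometry in every $\ell_\nu$ norm, and $S^P=-I$. Define

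$$a_{2j}=(-\theta)^j\quad(0\le j\le n),\qquad a_{2j-1}=-(-\theta)^j\quad(1\le j\le n),$$

$$b_j=a_{j+1}/M\quad(0\le j<2n),\qquad b_{2n}=a_{2n+1}=-1.$$

For $0\le j\le2n$, let $v_j=M$ if $j$ is odd and $v_j=1$ if $j$ is even. Extend $v$ with period $P$.

The steps $a_j$, increments $b_j$ and weights $v_j$ obey (4) and (6). There are three cases.

- For even $j<2n$, the slope $b_j/a_j=\theta/M$ lies in $(1-1/M,1)$. The next weight is $M$, and the next step is $Mb_j=a_{j+1}$.
- For odd $j$, the slope is $-1/M$. The next weight is $1$, and the next step is $b_j-(1-1/M)a_j=-a_j=a_{j+1}$.
- For $j=2n$, the slope is $-\theta^{-n}$. The next weight is $1$, and the next step is $b_{2n}=a_{2n+1}$.

We now find a matrix $G$ that commutes with $S$ and maps $a$ to $b$. Let $\chi$ be the unit vector with index $2n$, so that

$$b=Sa/M-(1-1/M)\chi.$$

The vector $(S^2+\theta I)a$ vanishes except at the indices $2n-1$ and $2n$. There it equals $-(\theta^{n+1}+1)$ and $\theta^{n+1}-\theta$, respectively. Thus

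$$(S^2+\theta I)a=-(\theta^{n+1}+1)(S-\kappa I)\chi,\qquad\kappa=\frac{\theta^{n+1}-\theta}{\theta^{n+1}+1}\in(0,1).$$

The identity

$$(S-\kappa I)\sum_{j=0}^{P-1}\kappa^jS^{P-1-j}=-(1+\kappa^P)I$$

gives $\|(S-\kappa I)^{-1}\|_\nu\le P$. Therefore

$$G=\frac SM+\frac{1-1/M}{\theta^{n+1}+1}(S-\kappa I)^{-1}(S^2+\theta I)$$

satisfies $Ga=b$ and

$$\|G\|_\nu\le\frac1M+\frac{(2n+1)(1+\theta)}{\theta^{n+1}}.$$

This bound is below $L$ for large $n$.

Since $G-I$ is invertible, we can choose $x^0$ with $r_j^0=a_j/v_j$. Set $w_j^0=v_j$. By induction, $d^k=S^ka$, $e^k=S^kb$ and $w_j^k=v_{j+k}$. As $S^P=-I$, the run is nonconstant and has period $2P$.

*A transfer between rest states.* Parts (b) and (c) use the following scalar run. Let $n\ge1$, $mn\le1$ and $1-1/M<s<1$. Start at $x^0=y^0=0$, and prescribe

$$y^j=j\quad(0\le j\le n),\qquad y^{n+1}=y^{n+2}=y^{n+3}=n+sd^n.$$

For $j<n$, induction gives $0\le d^j\le mj<1=e^j$, so $w^{j+1}=m$. Next, $0<d^n\le1$, $w^{n+1}=M$ and $w^{n+2}=1$. The run is at rest again at time $n+3$.

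Follow this transfer by the transfer with negated increments. The result is a loop of length $2(n+3)$, which can be lengthened by resting. Along the loop, $|e^j|\le1$.

Stack all cyclic shifts of one or more loops with common period $2T$. The quantities

$$X(\ell)=\|x^{k+\ell}-x^k\|_\infty,\qquad Y(\ell)=\|y^{k+\ell}-y^k\|_\infty$$

do not depend on $k$. By periodicity, Lemma 4(a) applies if $Y(\ell)\le LX(\ell)$ for $1\le\ell\le T$.

*Part (b).* Take $n=1$ and $T=4$. As $s\to1$, the values of $x$ along the loop tend to

$$0,\quad 0,\quad m,\quad m+M,\quad 1+m,\quad 1+m,\quad 1,\quad 1-M.$$

In the limit, $X(1)\ge M$ and $X(\ell)\ge M+m$ for $\ell=2,3,4$. Also $Y(1)\le1$ and $Y(\ell)\le1+m$. Since $1/M\le(1+m)/(M+m)$, every gain above $(1+m)/(M+m)$ admits a cycle.

*Part (c).* Fix $s$ and an integer $T\ge6M$, and let $m\le1/T$. Use all loops with $1\le n\le T-3$, lengthened to period $2T$. Then $Y(\ell)\le\ell$. As $m\to0$, the loop with parameter $n$ satisfies

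$$x^0,\dots,x^{n+1}\to0,\qquad x^{n+2}\to Mn,\qquad x^{2n+5}\to-(M-1)n.$$

For $\ell\le T/2$, the loop with $n=T-3$ gives

$$\liminf_{m\to0}X(\ell)\ge M(T-3)\ge(2M-1)\ell.$$

For $T/2<\ell\le T$, the loop with $n=\ell-3$ gives

$$\liminf_{m\to0}X(\ell)\ge(2M-1)(\ell-3)\ge(2M-1)(1-6/T)\ell.$$

Given $L>1/(2M-1)$, choose $T$ with $L(2M-1)(1-6/T)>1$. For all sufficiently small $m$, there is then a cycle with gain below $L$. □

## Appendix B. Proof of Theorem 6

Theorem 3(b) gives the upper bound. Since $\gamma(\cdot)$ is continuous, it suffices to attain the factor $\gamma=\gamma(L')$ for each $L'\in(0,L)$ with a map of gain below $L$.

We have

$$(1-L')^2-L'(1-L')-(M-1)L'=1-(M+2)L'+2L'^2>0,$$

so $\gamma<1-L'$. Choose $s<1$ so close to one that $s>\max\{\gamma,1-1/M\}$ and $\mu=L'/s\le1-\gamma$.

Start a scalar run at rest, and prescribe $e^j=L'\gamma^jc_j$, where

$$(c_0,\dots,c_4)=(-\mu\gamma/s,\ -\mu,\ \mu,\ 1,\ -1),\qquad c_j=0\quad(j\ge5).$$

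Equations (4), (6) and (9) give successively

$$(w^1,\dots,w^5)=(1,M,1,M,1),$$

$$(d^1,\dots,d^5)=(e^0,\ Me^1,\ \mu\gamma^3,\ Me^3,\ -\gamma^5).$$

Here the slopes $e^j/d^j$ equal $s$ for $j=1,3$ and are negative for $j=2,4$. The run is at rest from time $6$ on.

Put $N_j=\sup_{l>j}|y^l-y^j|/(L'\gamma^j)$. Then $N_3=N_4=1$. For $j=2,1,0$ in turn,

$$N_j\le|c_j|+\gamma N_{j+1}\le\mu+\gamma\le1.$$

Now repeat the increments every $P\ge6$ steps, with $e^{j+P}=\gamma^Pe^j$. Summing the later repetitions as a geometric series gives, uniformly for $l>j$,

$$|y^l-y^j|\le L'\gamma^j\big(1+O(\gamma^P)\big).$$

If $j\equiv5\pmod P$, it also gives

$$|x^l-x^j|\ge\gamma^j\big(1-O(\gamma^P)\big).$$

Stack the $P$ scalar runs $\gamma^{-i}(x^{k+i},y^{k+i})$, $0\le i<P$. For each $k$, one index satisfies $k+i\equiv5\pmod P$. The stacked vectors therefore obey, for all $l>k$,

$$\|y^l-y^k\|_\infty\le L'\gamma^k\big(1+O(\gamma^P)\big),\qquad\|x^l-x^k\|_\infty\ge\gamma^k\big(1-O(\gamma^P)\big).$$

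For large $P$, Lemma 4 yields a cold-started run for a map of gain below $L$. Its steps are bounded below by a positive multiple of $\gamma^k$, so its convergence factor is at least $\gamma$. □

## Appendix C. Proof of Theorem 7

*Step 1: a cycle in four variables.* Let $S$ be the shift of Appendix A on $\mathbb R^4$, so that $S^4=-I$. Put

$$G_h=h(I+2S+2S^T),\qquad W=\operatorname{diag}(1,M,1,1),\qquad K=S^{-1}\big(I+W(G_h-I)\big).$$

Then $\|G_h\|_2=(1+2\sqrt2)h$ and $\|G_h\|_\infty=5h$. If $x^k=S^kz^k$ and the weights are the diagonal entries of $S^kWS^{-k}$, then $z^{k+1}=Kz^k$.

For $0<t\le1/9$, set

$$h=\frac t{1+2t},\qquad R=\frac{1+8t^2+3t^3}{2+11t^2-11t^3}.$$

We have $0<R-\frac12\le\frac14(5t^2+17t^3)<0.022$. The quotient $R/h$ is below $6$ at $t=1/9$ and tends to infinity as $t\to0$. Hence we can fix $t$ with $Mh=R$. Then $\|G_h\|_2<2/M$ and $\|G_h\|_\infty\le5/11$.

Define

$$u=\big(-2t-t^2-8t^3,\ \ -4t^2-t^3,\ \ 1+4t^2+2t^3,\ \ t-4t^3\big)^T.$$

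Substitution shows that $u_{j+1}=t(u_j+2u_{j-1})$ for $j=0,2,3$. For these indices, $(G_hu)_j=u_{j+1}$. Moreover,

$$(G_hu)_1-u_1=h(2+11t^2-11t^3)=(u_2-u_1)/M.$$

Thus $Ku=u$.

The step $d=Su-u$ has signs $(+,+,-,+)$, with $d_0=2t-3t^2+7t^3$. For $e=G_hd$ we find

$$d_0-e_0=ht(1-5t)^2,\qquad e_1=-h(1-6t+6t^2-5t^3),\qquad e_2=d_3,\qquad e_3=-d_0.$$

In particular, $d_0/(d_0-e_0)>1/h>M$. Therefore

$$1-\frac1M<\frac{e_0}{d_0}<1,\qquad\frac{e_j}{d_j}<0\quad(j=1,2,3). \tag{C.1}$$

The next weights are those of $SWS^{-1}$, and $x^k=S^ku$ is a cycle.

*Step 2: the spectrum of $K$.* Put $\mu=(M-1)/h$. For any $h>0$, expansion gives $\det\big(h(v+2)I-K\big)=h^4F(v)$, where

$$F(v)=(v+2)(v^3+4v+2)-M(2v^3-4v^2+2v-13)-\mu(4v+1).$$

For the value of $h$ chosen above, the eigenvalue $1$ corresponds to $v=1/t$. Dividing out this root,

$$t^4F(\zeta/t)=(\zeta-1)(\zeta^3+b_2\zeta^2+b_1\zeta+b_0),$$

with

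$$b_2=(1+2t)(1-2R),\qquad b_1=b_2+4(M+1)t^2,\qquad b_0=(\mu-4-13M)t^4.$$

Since $Mt\le0.638$ and $\mu t^2\le0.78$, we obtain $-0.06\le b_2\le0$, $|b_1|\le0.34$ and $|b_0|\le0.02$. The moduli sum to less than $1/2$, so all roots of the cubic satisfy $|\zeta|<1$. The other three eigenvalues $h(2+\zeta/t)$ of $K$ thus lie strictly inside the unit circle. The same bounds give $F'(1/t)\ge1/(2t^3)$.

Now vary $h$ with $M$ fixed. At $v=1/t$, the derivative of the simple eigenvalue $h(v+2)$ is

$$v+2-\frac{\mu(4v+1)}{F'(v)}\ \ge\ 11-2\mu t^2(4+t)>0.$$

Increase $h$ slightly. Then $K$ has a simple eigenvalue $\sigma>1$ with an eigenvector $\hat u$ near $u$, and its other eigenvalues remain inside the unit circle. The bounds $\|G_h\|_2<2/M$ and $\|G_h\|_\infty<1$ persist. So does (C.1) for the step from $\hat u$ to $\sigma S\hat u$.

*Step 3: an invariant cone.* Write $z=\alpha\hat u+z'$, with $z'$ in the complementary invariant subspace. Give that subspace a norm in which $K$ is nonexpansive, and let

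$$\mathcal C=\{z:\ \alpha>0,\ \|z'\|<\delta\alpha\}.$$

For small $\delta$, condition (C.1) holds with a uniform margin for the step from any $z\in\mathcal C$ to $SKz$. The map $K$ multiplies $\alpha$ by $\sigma$ and divides $\|z'\|/\alpha$ by at least $\sigma$.

Let $G$ be a $5\times5$ matrix within distance $\eta$ of $\operatorname{diag}(G_h,0)$. Write its iterates as $x^k=(S^kz^k,\xi^k)$. Let $\alpha_k$ be the coordinate of $z^k$ along $\hat u$, and let $\psi^k$ be the last entry of $Gx^k$. Suppose that, for some $k\ge1$, the first four weights are those of $S^kWS^{-k}$ and

$$z^k\in\mathcal C,\qquad|\xi^k|\le\alpha_k,\qquad|\psi^{k-1}|\le\frac{\alpha_k}{2M}. \tag{C.2}$$

With constants independent of $k$ and $\eta$,

$$Gx^k=(G_hS^kz^k,0)+O(\eta\alpha_k),\qquad z^{k+1}=Kz^k+O(\eta\alpha_k).$$

For small $\eta$, this gives

$$z^{k+1}\in\mathcal C,\qquad\alpha_{k+1}\ge\frac{1+\sigma}2\alpha_k,\qquad|\psi^k|\le\frac{\alpha_k}{2M}.$$

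By (6) and (7),

$$|\xi^{k+1}|\le|\psi^k|+(M-1)|\psi^k-\psi^{k-1}|\le\alpha_k.$$

Hence the first four entries of $d^k$ and $e^k$ are within $O(\eta\alpha_k)$ of their unperturbed values. The margin in (C.1) then yields the required weights at time $k+1$. The hypothesis thus propagates, and $\alpha_k$ grows geometrically.

*Step 4: the cold start.* Put $\bar x^1=S\hat u$ and $\bar r=(G_h-I)\bar x^1$. No entry of $\bar r$ vanishes, because no entry of the step does. Let $s_i=1-1/(2M)$ where $SWS^{-1}$ has the entry $M$, and $s_i=-1$ elsewhere. Define

$$\bar x_i^0=\bar x_i^1-\bar r_i/s_i,\qquad f=\bar x^1-G_h\bar x^0,$$

$$G=\begin{bmatrix}G_h&\epsilon f\\\epsilon f^T&0\end{bmatrix},\qquad x^0=(\bar x^0,1/\epsilon).$$

A cold start gives $x^1=(\bar x^1,\epsilon f^T\bar x^0)$, and the first four slopes are $s_i+O(\epsilon^2)$. For small $\epsilon>0$, the hypothesis of Step 3 holds at $k=1$, and $G$ satisfies both norm bounds. All inequalities involved are strict, so they persist under sufficiently small changes of $G$ and $x^0$. □
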